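\documentclass[3p,twocolumn]{elsarticle}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\PD}{\mathrm{PD}}

\title{Probabilistic Opacity under Partial Observation: a Proof by Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
B\'erard, Chatterjee and Sznajder classified the decision problems about the probability that a partially observable Markov decision process discloses an $\omega$-regular secret. Their upper bounds combine the determinization of $\omega$-automata with modified algorithms for partial observation. We give a direct proof, based on a ranking of the product of a Markov chain with a nondeterministic B\"uchi automaton. It shows that almost-sure disclosure and almost-sure opacity are EXPTIME-complete for finite-memory schedulers and secrets given by deterministic parity automata. It also shows that almost-sure disclosure is EXPTIME-complete for arbitrary schedulers and deterministic B\"uchi secrets, provided that every run has an infinite observation. One reduction from the emptiness of probabilistic finite automata gives all their undecidability results, and shows that this proviso, absent from the original statement, cannot be dropped.
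\end{abstract}

\maketitle

\section{Introduction}

An observer who sees only part of an execution may still be able to deduce that it has some confidential property. Opacity~\cite{bryans08} forbids such deductions. For randomized systems one can also ask how likely they are, a question studied for Markov chains in~\cite{berard10}. B\'erard, Chatterjee and Sznajder~\cite{BCS} considered it for Markov decision processes, whose scheduler tries to make the secret leak; a variant with finite observations was later examined in~\cite{BHL}.

When the scheduler sees everything, the probability of disclosure is computed in~\cite{BCS} by an immediate reduction to parity objectives, which we do not revisit. The main results of that paper concern schedulers with partial observation. Most questions are then undecidable \cite[Theorem~13]{BCS}. Almost-sure disclosure is stated to be EXPTIME-complete for deterministic B\"uchi secrets \cite[Theorem~14]{BCS}. With finite-memory schedulers, almost-sure disclosure and almost-sure opacity are EXPTIME-complete for all deterministic parity secrets \cite[Theorem~15]{BCS}.

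The proofs of these upper bounds build an exponentially large deterministic automaton for the disclosing runs, and then solve a partially observable process with a B\"uchi or parity objective. The parity case rests on the main theorem of~\cite{CCT13}, which was extended in~\cite{CDNV14} by means of three-player games and alternating tree automata. As black boxes, these results give doubly exponential time. One exponential is saved in~\cite{BCS} by leaving the automaton out of the belief construction. That step is only sketched, and it is delicate because the automaton reads states and labels hidden from the scheduler.

We prove the upper bounds without determinizing any $\omega$-automaton and without any result on partial observation. The runs that do not disclose the secret are accepted by a small nondeterministic B\"uchi automaton, with $n$ states say. If a finite Markov chain is almost surely rejected by this automaton, then ranks between $0$ and $2n$ certify the fact. Memory states with the same ranks can be merged, and the best merged scheduler is found by successive deletions. The tools are K\"onig's lemma and elementary facts on Markov chains.

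We obtain Theorems~13 and~15 of~\cite{BCS} in full. Theorem~14 needs a correction. The definitions of~\cite{BCS} let an infinite run have a finite observation, and we show that the problem is then undecidable. We prove that theorem when all observations are infinite, and more generally whenever the co-B\"uchi automaton used in the original argument exists.

Several ingredients are borrowed. Odd and even ranks come from B\"uchi complementation~\cite{Klarlund91,KV01}. Our live components are a form of the recurrent states of Courcoubetis and Yannakakis~\cite{CY95}. Merging memory states with equal summaries is the method of~\cite{CCT13}. What we add is that counting live components gives small ranks, and that these ranks are a sufficient summary. The lower bounds adapt known constructions, credited where they are used.

Sections~\ref{sec:prel} and~\ref{sec:op} fix the model and the problems. The proofs are in Section~\ref{sec:res}, and Section~\ref{sec:conc} contains final comments.

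\section{Preliminaries}\label{sec:prel}

\subsection{Automata}

A deterministic parity automaton (DPA) gives each state an integer priority, and accepts an infinite word if the least priority seen infinitely often is even. Deterministic B\"uchi automata (DBA) are those with priorities in $\{2,3\}$, and deterministic co-B\"uchi automata (DCA) are those with priorities in $\{1,2\}$.

A nondeterministic B\"uchi automaton (NBA) $(S,\delta,I,F)$ has states $S$, initial states $I$, accepting states $F$, and a set $\delta(s,t)$ of successors for each state $s$ and letter $t$. A computation is accepting if it visits $F$ infinitely often. We write $\delta(I,u)$ for the set of states reached from $I$ on a finite word $u$. We call $F$ \emph{forward closed} if all successors of accepting states are accepting.

\subsection{Probabilistic systems}

\begin{definition}[POMDP]
A partially observable Markov decision process $\A=(Q,\Sigma,\Act,\Delta,q_0,\sim)$ has finite sets of states $Q$, labels $\Sigma$ and actions $\Act$, an initial state $q_0$, and an equivalence $\sim$ on $Q$. Each class of $\sim$ has a nonempty set of enabled actions. For $\alpha$ enabled in the class of $q$, $\Delta(q,\alpha)$ is a distribution on $\Sigma\times Q$.
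\end{definition}

A \emph{transition} is a tuple $(q,\alpha,a,q')$ with $\Delta(q,\alpha)(a,q')>0$. A \emph{run} is an infinite sequence of consecutive transitions starting in $q_0$. We also write it as a word $q_0(\alpha_0,a_0)q_1\cdots$ over $Z=Q\cup(\Act\times\Sigma)$.

A \emph{scheduler} $\sigma$ draws the next action among the enabled ones, knowing only the previous actions and the classes of the visited states. This defines a probability measure $\Prob_\sigma$ on runs. A \emph{finite-memory} scheduler has finitely many memory states, as in~\cite{CCT13}. It draws its action according to its memory and the current class, and its next memory according to its memory, the action and the new class.

Paths of a Markov chain use only edges of positive probability. We need two standard facts on \emph{finite} chains.
\begin{itemize}
\item[(F1)] Attach to every finite path a continuation, with a common bound on the lengths. Almost surely, infinitely many prefixes of the random path are followed by their continuation.
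\item[(F2)] Suppose that an event has positive probability, and that its conditional probabilities given finite prefixes take finitely many values. Then one of these values is $1$.
\end{itemize}
The first holds because the probabilities of the continuations have a positive lower bound. The second follows from L\'evy's zero-one law: along almost every path in the event, the conditional probabilities tend to $1$. All acceptance events below are $\omega$-regular, hence measurable~\cite{Vardi85}.

\section{Opacity and disclosure}\label{sec:op}

The \emph{secret} $\varphi$ is the set of runs accepted by a given deterministic automaton over $Z$, and $\overline\varphi$ is the set of the other runs. The \emph{observation function} $\obs$ is the morphism induced by a map $Z\to\Gamma\cup\{\varepsilon\}$, for a finite alphabet $\Gamma$. The observation of a run may thus be finite or infinite.

\begin{definition}[Disclosure~\cite{BCS}]
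A run is \emph{disclosing} if no run of $\overline\varphi$ has the same observation. (Such a run belongs to $\varphi$.) We write $\PD_\sigma$ for the probability under $\Prob_\sigma$ of the disclosing runs, and $\PD=\sup_\sigma\PD_\sigma$.
\end{definition}

The problems of~\cite{BCS} are the following.
\begin{enumerate}
\item \emph{Value}: compute $\PD$.
\item \emph{General disclosure}: is $\PD$ greater than a given threshold?
\item \emph{Almost-sure opacity}: is $\PD=0$?
\item \emph{Limit disclosure}: is $\PD=1$?
\item \emph{Almost-sure disclosure}: is $\PD_\sigma=1$ for some $\sigma$?
\end{enumerate}
In their finite-memory versions, $\sigma$ ranges over finite-memory schedulers. The secret and the observation function enter our algorithm only through the next lemma.

\begin{lemma}\label{lem:nba}
From $\A$, $\obs$ and a DPA for $\varphi$, one can build in polynomial time an NBA $\Nb=(S,\delta,I,F)$, reading transitions of $\A$, that accepts a run if and only if it is not disclosing. If $\varphi$ is given by a DBA and every run has an infinite observation, then $F$ can be taken forward closed.
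\end{lemma}

\begin{proof}
First build an NBA $\B$ over $Z$ for $\overline\varphi$. It checks that its input is a run and simulates the DPA. At some point it guesses an odd priority $i$ of the DPA. From then on it blocks on smaller priorities, and its accepting states are those of priority $i$.

For $t=(q,\alpha,a,q')$, let $\obs(t)=\obs(q\,(\alpha,a))$. The states of $\Nb$ are the pairs $(y,e)$ of a state of $\B$ and a bit. Such a pair is initial if $y$ is initial, and accepting if $e=1$. On $t$, $\Nb$ can move from $(y,e)$ to $(y',e')$ if $\B$ has a finite, possibly empty, path from $y$ to $y'$ whose label has observation $\obs(t)$. When $e'=1$, this path must contain an edge into an accepting state. These moves are found by graph search.

Concatenating the paths used by an accepting computation of $\Nb$ on $\rho=t_0t_1\cdots$ gives an accepting computation of $\B$ on some $\rho'$ with $\obs(\rho')=\obs(\rho)$. Conversely, any $\rho'\in\overline\varphi$ with this observation can be cut into finite factors with observations $\obs(t_0),\obs(t_1),\ldots$ (Once a finite observation is exhausted, take factors of one letter.) An accepting computation of $\B$ on $\rho'$ then gives one of $\Nb$ on $\rho$.

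For a DBA we have $i=3$, so the accepting set of $\B$ is forward closed. If $\obs(\rho)$ is infinite, the concatenation above is automatically infinite. We may then declare $(y,e)$ accepting exactly when $y$ is. \qed
\end{proof}

\section{Results}\label{sec:res}

\subsection{Undecidable Problems}

\begin{theorem}\label{th:undec}
For POMDPs:
\begin{enumerate}
\item almost-sure disclosure is undecidable for DCA secrets;
\item almost-sure opacity is undecidable for DBA secrets;
\item limit disclosure and general disclosure are undecidable, and the value is not computable, for DBA secrets and for DCA secrets, with arbitrary as well as finite-memory schedulers;
\item when finite observations are allowed, almost-sure disclosure is also undecidable for DBA secrets.
\end{enumerate}
All four statements therefore hold for DPA secrets.
\end{theorem}

Items 1--3 form \cite[Theorem~13]{BCS}, and item~4 refutes \cite[Theorem~14]{BCS} as literally stated. We start from the following classical result (\cite{NH69}; see \cite[Theorem~1]{Rote24}): given a probabilistic finite automaton with rational probabilities, accepting each finite word $w$ with probability $p(w)$, it is undecidable whether $p(w)>\frac12$ for some $w$. The construction is the amplification of~\cite{GO10,Fijalkow17}, combined with summable errors as in~\cite{BGB12}.

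\begin{proof}
The POMDP has an initial state \emph{out}, and states made of a sign $+$ or $-$ and a state of the given automaton. All states are equivalent. The actions are the letters of the automaton and two new symbols $\#$ and $\$$.
\begin{itemize}
\item A letter makes the automaton move.
\item The action $\#$ resets the automaton if it is in an accepting state with sign $+$, or in a rejecting state with sign $-$. Otherwise it leads to \emph{out}.
\item The action $\$$ emits the label \emph{win} if the sign is $+$, and \emph{loss} if it is $-$. From every state, it then draws a new sign uniformly and restarts the automaton. It is the only action that leaves \emph{out}.
\end{itemize}
All other transitions carry a neutral label. Consider three sets of runs:
\begin{itemize}
\item[$\varphi_1$:] some win occurs, with no loss before it;
\item[$\varphi_2$:] there are infinitely many wins and no loss;
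\item[$\varphi_3$:] some win occurs, and there are finitely many losses.
\end{itemize}
The first is recognized by a DBA and by a DCA, the second by a DBA, and the third by a DCA.

The scheduler learns nothing, so $\Prob_\sigma$ is an average of the measures obtained from fixed infinite words of actions. After its first $\$$, such a word contains a finite or infinite sequence of \emph{rounds} $w_1\#\cdots w_k\#\,w\,\$$, with $k\ge0$. Their outcomes are independent, and a round gives a win or a loss with respective probabilities
\[
g=\tfrac12\prod_j p(w_j),\qquad \ell=\tfrac12\prod_j\bigl(1-p(w_j)\bigr).
\]
Write $g_i,\ell_i\le\frac12$ for these numbers in the $i$th round.

Suppose that $p(w)\le\frac12$ for all $w$, so that $g_i\le\ell_i$. The first non-neutral label is at least as likely to be a loss as a win. If $\sum g_i=\infty$, then $\sum\ell_i=\infty$, and by Borel--Cantelli there are almost surely infinitely many losses. If $\sum g_i<\infty$, there are almost surely finitely many wins, and none with probability $\prod(1-g_i)>0$. After averaging, every $\sigma$ satisfies
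\[
\Prob_\sigma(\varphi_1)\le\tfrac12,\quad \Prob_\sigma(\varphi_2)=0,\quad \Prob_\sigma(\varphi_3)<1 .
\]

Suppose now that $p=p(w)>\frac12$, and let $\theta=(1-p)/p<1$. Repeating the round $(w\#)^k\$$ takes finite memory and gives $\varphi_1$ probability $1/(1+\theta^k)$, which tends to $1$. Next let $\sigma$ play this round $\lceil p^{-k}\rceil$ times, for $k=1,2,\ldots$ in turn. Then $\sum g_i=\infty$ and $\sum\ell_i\le\sum_k\theta^k<\infty$. Hence $\Prob_\sigma(\varphi_3)=1$ and $\Prob_\sigma(\varphi_2)=\prod(1-\ell_i)>0$.

When $\obs$ is the identity, the disclosing runs are the secret runs. The secrets $\varphi_3$, $\varphi_2$ and $\varphi_1$ thus give items 1, 2 and~3.

For item~4, add to the states a hidden bit recording whether a win has occurred. Let $\obs$ map the states where none has occurred, and the pairs $(\alpha,\mathit{loss})$, to one letter $o$, and let it erase everything else. Take the DBA secret ``some win occurs''. Non-secret runs exist, and all have observation $o^\omega$. The disclosing runs are therefore those with a finite observation, which are exactly the runs of $\varphi_3$. \qed
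\end{proof}

\subsection{Decidable Problems}

\begin{theorem}\label{th:main}
For POMDPs:
\begin{enumerate}
\item finite-memory almost-sure disclosure and finite-memory almost-sure opacity are EXPTIME-complete for DPA secrets and arbitrary morphisms $\obs$;
\item almost-sure disclosure, with arbitrary schedulers, is EXPTIME-complete for DBA secrets when every run has an infinite observation.
\end{enumerate}
\end{theorem}

Fix the automaton $\Nb$ of Lemma~\ref{lem:nba}, and let $n=|S|$.

It is convenient to store the next action in the memory. A \emph{controller} is a finite or countable set $M$ of nodes. A node $m$ has a class $c(m)$, an action $\alpha(m)$ enabled in that class, and, for every class $c'$, a distribution on the nodes of class $c'$. The nodes in the supports of these distributions are the \emph{successors} of $m$.

The Markov chain $\A_M$ has states $x=(q,m)$ with $q\in c(m)$. From $x$ it draws a transition $t=(q,\alpha(m),a,q')$, then a successor $m'$ of $m$ for the class of $q'$, and moves to $(q',m')$ along an edge labelled $t$.

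Every scheduler acts as a controller with a random initial node: take as nodes the pairs of an observed history and a next action, with arbitrary choices after impossible histories. A finite-memory scheduler gives a finite controller, whose nodes consist of a memory state, a class and a next action. Conversely, a finite controller started at a node of the class of $q_0$ is a finite-memory scheduler.

The \emph{product graph} has a vertex $(x,s)$ \emph{above} each state $x$ of $\A_M$, for each $s\in S$. This vertex is accepting if $s\in F$. Above each edge $x\xrightarrow{t}x'$ are the edges $(x,s)\to(x',s')$ with $s'\in\delta(s,t)$. A \emph{lift} of a path of $\A_M$ is a path above it.

Call $(x,s)$ \emph{null} if the random path from $x$ almost surely has no lift that starts at $(x,s)$ and visits accepting vertices infinitely often. Successors of null vertices are null. A controller started at $m$ discloses almost surely if and only if $((q_0,m),s)$ is null for all $s\in I$.

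\begin{definition}[Ranking]
A \emph{ranking} of $M$ maps the vertices of the product graph to $\{0,\ldots,2n,\infty\}$, where $\infty$ is neither even nor odd, so that:
\begin{itemize}
\item[(R1)] ranks do not increase along edges;
\item[(R2)] no accepting vertex has odd rank;
\item[(R3)] from every state of $\A_M$ starts a finite path that has no even lift.
\end{itemize}
Here a lift is \emph{even} if all its vertices have even rank.
\end{definition}

\begin{lemma}\label{lem:sound}
In a ranking of a finite controller, every vertex of finite rank is null.
\end{lemma}

\begin{proof}
By (F1), the random path almost surely runs through paths given by (R3) at infinitely many positions. Along any lift from a vertex of finite rank, the rank is eventually constant by (R1), and this constant must then be odd. By (R2), the lift visits accepting vertices only finitely often. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
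If $M$ is finite, or if $F$ is forward closed, then $M$ has a ranking that is finite on all null vertices.
\end{lemma}

\begin{proof}
Give rank $\infty$ to the vertices that are not null. For (R3), it suffices that the random path from each state almost surely has no infinite even lift. Indeed, by K\"onig's lemma, any such path has a finite prefix with no even lift.

If $F$ is forward closed, give a null vertex rank $0$ if it is accepting and rank $1$ otherwise. Then (R1) and (R2) are clear. An infinite even lift starts at a null vertex and is always accepting, which gives (R3).

Now let $M$ be finite. Call a strongly connected component $C$ of the product graph \emph{live} if, for some $v=(x,s)$ in $C$, the random path from $x$ has with positive probability an infinite lift that starts at $v$ and stays in $C$. By strong connectivity, this then holds for every $v\in C$. We claim that, for every $v=(x,s)$ in a live component $C$:
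\begin{itemize}
\item[(a)] $C$ has a vertex above every state reachable from $x$;
\item[(b)] if $v$ is accepting, then $v$ is not null.
\end{itemize}

For a finite path $u$ from $x$, let $R(u)$ be the set of endpoints of its lifts that start at $v$ and stay in $C$. Given the prefix $u$, the probability of an infinite such lift depends only on $R(u)$. By (F2), it equals $1$ for some prefix $u_0$. Hence $R(u)\ne\emptyset$ for every extension $u$ of $u_0$. Following a path of $C$ from $R(u)$ back to $v$, we can prolong any such $u$, in at most $|C|$ steps, to a path $u'$ with $v\in R(u')$.

Since $u'$ ends in $x$, every state reachable from $x$ ends some extension of $u_0$. This proves (a). By (F1), almost every path beginning with $u_0$ has a prefix $u'u_0$ with $u'$ nonempty and $v\in R(u')$. The part after $u'$ again begins with $u_0$, so the Markov property lets us repeat the argument indefinitely. Almost every path beginning with $u_0$ thus has a lift from $v$ that returns to $v$ infinitely often. This proves (b).

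Let $h(v)$ be the largest number of live components met by a finite path of the product graph starting at $v$. By (a), each of these components has a vertex above the state where the path ends. There are only $n$ such vertices, so $h(v)\le n$. For null $v$, set
\[
r(v)=\begin{cases}
2h(v)-1&\text{if $v$ is in a live component,}\\
2h(v)&\text{otherwise.}
\end{cases}
\]
The function $h$ does not increase along edges, and it drops on every edge leaving a live component. This gives (R1), and (b) gives (R2). Finally, an infinite lift eventually stays in one component. By the Markov property and a countable union over the time and vertex of entry, almost surely no lift stays forever in a component that is not live. Live components contain no vertex of even rank, so (R3) holds. \qed
\end{proof}

Call a pair $(q,X)$, with $q\in Q$ and $X\subseteq S$, \emph{winning} if some finite controller has a node $m$ such that $q\in c(m)$ and $((q,m),s)$ is null for all $s\in X$.

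\begin{lemma}\label{lem:merge}
The winning pairs can be computed in exponential time. If $F$ is forward closed, allowing countable controllers gives the same pairs.
\end{lemma}

\begin{proof}
A \emph{type} $\tau=(c,\alpha,f)$ consists of a class, an action enabled in it, and a map $f:c\times S\to\{0,\ldots,2n,\infty\}$ with no odd value on $c\times F$. A type $(c',\alpha',f')$ is a \emph{successor} of $\tau$ if
\[
f'(q',s')\le f(q,s)
\]
for all transitions $t=(q,\alpha,a,q')$ from $c$ to $c'$, all $s\in S$ and all $s'\in\delta(s,t)$.

For a set $U$ of types, define the graph of $\A_U$ and its product graph as for a controller, and give $((q,\tau),s)$ the rank $f(q,s)$. Then (R1) and (R2) hold by construction. Call $\tau\in U$ \emph{viable in $U$} if it has a successor of every class in $U$, and (R3) holds in $\A_U$ at all states $(q,\tau)$. Call $U$ \emph{good} if all its types are viable in $U$.

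Enlarging $U$ preserves each path together with its lifts and their ranks, so it preserves viability. Start from all types and repeatedly delete one that is not viable. No member of a good set is ever deleted, so this ends with the largest good set $U^*$.

There are at most $|Q|\,|\Act|\,(2n+2)^{n|Q|}$ types. To test (R3) at a state, explore $\A_U$ while recording the subset of $S$ in which even lifts of the current path can end, and look for the empty subset. Thus $U^*$ is computed in exponential time.

We claim that $(q,X)$ is winning if and only if some $(c,\alpha,f)\in U^*$ has $q\in c$ and $f(q,s)<\infty$ for all $s\in X$. Choosing successors uniformly in each class makes $U^*$ a finite controller with a ranking, so the condition is sufficient by Lemma~\ref{lem:sound}.

Conversely, let a controller $M$ witness $(q,X)$, where $M$ is finite or $F$ is forward closed. Take the ranking $r$ of Lemma~\ref{lem:complete}, and map each node $m$ to the type
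\[
\tau(m)=\bigl(c(m),\ \alpha(m),\ r((\cdot,m),\cdot)\bigr).
\]
By (R1), this map sends successors to successors. It therefore sends each path of $\A_M$ to a path of $\A_{\tau(M)}$ with the same labels, whose lifts have the same ranks. So $\tau(M)$ is good and $\tau(M)\subseteq U^*$. The type of the witnessing node satisfies the condition. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\paragraph{Upper bounds}
Some finite-memory scheduler discloses almost surely if and only if $(q_0,I)$ is winning. Under the hypotheses of item~2, $F$ is forward closed, so the same test applies to arbitrary schedulers. Lemma~\ref{lem:merge} thus settles both disclosure problems.

For opacity, we claim that some finite-memory $\sigma$ has $\PD_\sigma>0$ if and only if $(q,\delta(I,u))$ is winning for some finite prefix $u$ of a run, ending in $q$. These pairs can be enumerated in exponential time by graph search.

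Given such a $u$, play enabled actions uniformly for $|u|$ steps, and then switch to the witnessing controller if the current class is that of $q$. The run begins with $u$ with positive probability, and in that case it is almost surely disclosing. Conversely, let a finite controller disclose with positive probability. Given a finite path of its chain, with label $u$ and last state $(q,m)$, the probability of disclosure depends only on $(q,m)$ and $\delta(I,u)$. By (F2), it equals $1$ for some such path. Then $((q,m),s)$ is null for all $s\in\delta(I,u)$, as required.

\paragraph{Lower bounds}
We use the usual hidden tape cell (compare~\cite{Reif84,CDH10}), with random restarts. EXPTIME equals alternating polynomial space~\cite{CKS81}. So take an alternating machine and an input on which it uses $k$ cells, with $k$ polynomial, and always halts within some number $d$ of steps. Assume two moves for each non-halting state and symbol, and count head positions modulo $k$.

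The POMDP has a visible initial state $q_0$, a visible sink $\bot$, and simulation states. The visible part of a simulation state holds the control state, the head position and the last move. Its hidden part holds one cell index $i$ and the content of that cell. From $q_0$, the simulation starts with $i$ drawn uniformly.

An action announces the scanned symbol and proposes a move. Each simulation step returns to $q_0$ with probability $\frac12$. Otherwise the first applicable rule below is used.
\begin{itemize}
\item If the control state is rejecting, or the head is on cell $i$ and the announcement is false, go to $\bot$.
\item If the control state is accepting, go to $q_0$.
\item Execute on the announced symbol the proposed move if the state is existential, and a uniformly random move if it is universal. Update the hidden content if the head was on cell $i$.
\end{itemize}
Let $\obs$ be the identity, and take the DBA secret ``$\bot$ is never visited''.

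If the machine accepts, a finite-memory scheduler stores the tape, announces truthfully and follows an accepting strategy. Then $\PD_\sigma=1$.

If it rejects, consider any scheduler and a visit to $q_0$. Fix the past and the scheduler's own random choices. Follow the play with no restart in which universal moves obey a rejecting strategy, until rejection or the first false announcement. Up to that point its visible part does not depend on $i$. For each $i$ this play has probability at least $4^{-d-1}$, and for at least one $i$ it ends in $\bot$. So $\bot$ is reached before the next visit to $q_0$ with probability at least $4^{-d-1}/k$. Almost every run avoiding $\bot$ visits $q_0$ infinitely often, hence $\PD_\sigma=0$ for all $\sigma$.

Since EXPTIME is closed under complement, all three problems are EXPTIME-hard. \qed

\begin{remark}
The proof of \cite[Theorem~14]{BCS} uses a co-B\"uchi automaton for the runs that are not disclosing. With finite observations it need not exist. Whenever it does, of whatever size, guessing the point after which its bad states are avoided gives an NBA with forward closed $F$. By Lemma~\ref{lem:merge}, finite memory then suffices for almost-sure disclosure, and the algorithm of item~1 decides the instance in exponential time.
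\end{remark}

\section{Conclusion}\label{sec:conc}

All upper bounds of Theorem~\ref{th:main} come from the single set $U^*$, which depends only on which transitions have positive probability. The determinism of the secret is used only to obtain an NBA for $\overline\varphi$. The finite-memory bounds therefore also hold when the secret is specified by an NBA for its complement. It would be interesting to know whether rankings can be used for other measures of opacity, such as those of~\cite{berard10}.

\medskip\noindent\textbf{References}
\end{document}
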